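# Asymptotic Equivalence of Stationary Gaussian Sequences and White Noise for an Arbitrary Spectral Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian sequence with spectral measure $e^{g}d\mu$ is observed at $n$ consecutive times. The unknown function $g$ has Sobolev smoothness above $1/2$. The given measure $\mu$ is arbitrary: it may be singular, band-limited or carried by a Cantor set. We prove that this experiment is asymptotically equivalent, in Le Cam's sense, to white noise with drift $g$ and the Christoffel–Darboux measure of $\mu$ as intensity, if and only if the support of $\mu$ has no isolated point. It is then also equivalent to a scale regression with independent observations. The underlying bound is nonasymptotic and uniform in $\mu$. Under mild regularity the intensity can be replaced by $n$ times the equilibrium measure of the support, which thus takes the place of the uniform frequency grid in Whittle's approximation. The critical Hölder smoothness for this approximation is half the upper box dimension of the support. For band-limited sequences the band need not be known.

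*Key words and phrases.* Le Cam distance, singular spectral measure, Whittle likelihood, orthogonal polynomials on the unit circle, equilibrium measure, Gaussian scale regression.

## 1. Introduction and main results

Whittle's likelihood and log-periodogram regression treat a stationary sample as a set of independent observations of its spectrum, spread evenly over the frequencies. Golubev, Nussbaum and Zhou (2010), cited below as GNZ, justified this in Le Cam's sense for Gaussian sequences whose spectral density is smooth and bounded away from zero and infinity. We ask what is true around an arbitrary spectral measure.

A symmetric measure on the unit circle will be identified with its image on $[0,\pi]$ under $e^{\pm i\omega}\mapsto\omega$, and a function on $[0,\pi]$ with an even function on the circle. Let $\mu$ be a finite measure of this kind with infinite support $E\subset[0,\pi]$, and put $K=\{e^{\pm i\omega}:\omega\in E\}$. In the experiment $\mathcal E_n(\mu)$ one observes a centered Gaussian vector $y=(y(1),\dots,y(n))'$ with
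$$
\mathsf E\,y(t)y(t+k)=\int\cos(k\omega)\,e^{g(\omega)}\,d\mu(\omega),\qquad g\in\Sigma .
$$
We compare it with two simpler experiments. For a finite measure $\nu$ on $E$, the white noise experiment $\mathcal G(\nu)$ is given by
$$
dZ=g\,d\nu+\sqrt2\,dW_\nu ,
$$
where $W_\nu$ is Gaussian white noise with control measure $\nu$. For a *design* $\tau=\sum_{j=1}^n\delta_{x_j}$, the scale experiment $\mathcal S(\tau)$ consists of independent observations $Y_j\sim N(0,e^{g(x_j)})$.

The Fisher information suggests the choice of $\nu$. Let $P$ be the projection in $L_2(\mu)$ onto the polynomials in $z=e^{i\omega}$ of degree less than $n$, and let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials. The information at $g=0$ in direction $h$ is $\frac12\operatorname{tr}(PhPhP)$. Omitting the middle projection gives $\frac12\int h^2d\nu_n$, where
$$
d\nu_n=\sum_{k=0}^{n-1}|\varphi_k|^2\,d\mu .
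$$
This is the Christoffel–Darboux measure. It has mass $n$, and its $k$-th term is the spectral measure of the standardized error in predicting $y(t)$ from $k$ preceding values under $g=0$.

Let $W^\alpha(M)$ be the set of even functions whose Fourier coefficients satisfy $\sum_k(1+|k|)^{2\alpha}\hat g(k)^2\le M^2$. For measures of equal mass put $\operatorname{disc}(\nu,\tau)=\sup_t|\nu[0,t]-\tau[0,t]|$. Write $B(x,r)=[x-r,x+r]\cap[0,\pi]$.

**Theorem 1.1.** *Let $\Sigma=W^\alpha(M)$ with $\alpha>1/2$ and $M>0$. Then $\Delta(\mathcal E_n(\mu),\mathcal G(\nu_n))\to0$ if and only if $E$ has no isolated point. In that case also $\Delta(\mathcal E_n(\mu),\mathcal S(\tau_n))\to0$ for all designs $\tau_n$ in $E$ with $\operatorname{disc}(\nu_n,\tau_n)$ bounded, for instance the quantiles of $\nu_n$.*

This follows from a finite sample statement, which also decides the question when $\mu$ depends on $n$. The following index measures how much of $\nu_n$ lies in sparsely observed regions:
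$$
\iota_n(\mu)=\inf_{0<r\le1}\Big(r+\nu_n\{x:\nu_n(B(x,r))<r^{-4}\}\Big).
$$

**Theorem 1.2.** *Let $\Sigma$ be as in Theorem 1.1.*

*(i) There are $C,c>0$, depending only on $\alpha$ and $M$, such that $\Delta(\mathcal E_n(\mu),\mathcal G(\nu_n))\le C\,\iota_n(\mu)^c$ for all $n$ and $\mu$.*

*(ii) For each $\varepsilon>0$ there is $\eta=\eta(\varepsilon,\alpha,M)>0$ such that $\iota_n(\mu)>\varepsilon$ implies $\delta(\mathcal E_n(\mu),\mathcal G(\nu_n))\ge\eta$.*

For a large class of measures only the support matters. Suppose that $K$ has positive logarithmic capacity. Let $\rho$ be its equilibrium measure, and let
$$
G(z)=\int\log|z-w|\,d\rho(w)-\log\operatorname{cap}K\ \ge 0
$$
be its Green function. We use two conditions.

**(G)** $G(z)\le C\operatorname{dist}(z,K)^\kappa$ for some $C$ and some $\kappa\in(0,1]$.

**(D)** For each $\varepsilon>0$, $\inf_{x\in E}\mu(B(x,r))\ge\exp(-r^{-\varepsilon})$ for all small $r$.

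Condition (G) holds with $\kappa=1/2$ for finite unions of nondegenerate arcs. It also holds for uniformly perfect sets such as the middle-thirds Cantor set (cf. Carleson and Totik (2004)). Let $d$ be the upper box dimension of $E$. Let $C^\alpha(M)$ be the set of $g$ with $|g|\le M$ and $|g(x)-g(x')|\le M|x-x'|^\alpha$.

**Theorem 1.3.** *Assume (G) and (D).*

*(i) Let $\Sigma=W^\alpha(M)$ with $\alpha>1/2$, or $\Sigma=C^\alpha(M)$ with $d/2<\alpha\le1$. Then for some $c>0$*
$$
\Delta(\mathcal E_n(\mu),\mathcal G(n\rho))=O(n^{-c}).
$$
*The same holds with $\mathcal S(\tau_n)$ in place of $\mathcal G(n\rho)$, for designs in $E$ with $\operatorname{disc}(n\rho,\tau_n)$ bounded.*

*(ii) If $\Sigma=C^\alpha(M)$ with $0<\alpha<d/2$, then $\limsup_n\delta(\mathcal E_n(\mu),\mathcal G(n\rho))\ge1/2$.*

For a band $E=[0,\Omega]$ the equilibrium measure and its quantile function are
$$
d\rho=\frac{\cos(\omega/2)\,d\omega}{\pi\sqrt{\sin^2(\Omega/2)-\sin^2(\omega/2)}},\qquad q_\Omega(t)=2\arcsin\Big(\sin\frac\Omega2\,\sin\frac{\pi t}2\Big). \tag{1.1}
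$$
Hence $\mathcal G(n\rho)$ is equivalent to observing
$$
dZ_t=g(q_\Omega(t))\,dt+(2/n)^{1/2}dW_t,\qquad t\in[0,1]. \tag{1.2}
$$
The last theorem shows that this model can be reached without knowledge of the band.

**Theorem 1.4.** *Let the spectral measure be $e^g\mathbf 1_{[0,\Omega]}d\omega$, where $g\in W^\alpha(M)$, $\alpha>1/2$, and $\Omega$ ranges over a compact subinterval of $(0,\pi)$. There are Markov kernels, depending on neither $\Omega$ nor $g$, which carry the law of $y$ to that of (1.2) with total variation error tending to zero uniformly. There are also estimators with $\hat\Omega-\Omega=O_P(n^{-2})$ uniformly.*

Some comments place these results in context.

**1.** *Earlier equivalence results.* If $E=[0,\pi]$, then $\rho$ is uniform and $\mathcal G(n\rho)$ is the white noise model of GNZ. With $\mu$ equal to Lebesgue measure, Theorem 1.3 gives their white noise approximation without their additional $B^\alpha_{6,6}$ condition. The same model is now seen to be valid in the presence of given poles, zeros of finite order and atoms, and even for purely singular doubling measures.

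Among later results for dependent Gaussian data, Schmidt-Hieber (2014) treats an unknown mean under fractional noise. Butucea, Meister and Rohde (2024) treat well-conditioned covariance matrices that can be approximated in a linear space of dimension $o((n/\log n)^{1/10})$, with an application to locally stationary processes. We know of no earlier equivalence theorem for spectral estimation in deterministic sequences.

**2.** *Whittle's information formula.* Under (G) and (D), a smooth submodel $g_\vartheta$ has information $\frac12\int(\partial_\vartheta g_\vartheta)^2d\rho$ per observation in the limit model. For a band-limited sequence it is therefore wrong to restrict Whittle's integral to the band. All $n$ degrees of freedom remain, and they accumulate at the edge.

For example, consider estimation of $g(x)$ over $C^\alpha(M)$, $1/2<\alpha\le1$, with bounded loss. In $\mathcal G(n\rho)$ the usual local average and two-point arguments give the minimax rate $r^\alpha$, where $nr^{2\alpha}\rho(B(x,r))=1$. By (1.1) this is $n^{-\alpha/(2\alpha+1)}$ inside the band, and the faster rate $n^{-2\alpha/(4\alpha+1)}$ at its edge.

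**3.** *Determinism.* Szegő's condition does not decide whether the uniform grid is correct. Theorem 1.3 validates the grid for many deterministic sequences. Proposition 4.3 gives a purely nondeterministic sequence for which uniform white noise fails, although Theorem 1.1 applies.

**4.** *Methods.* The proof in GNZ uses circulant matrices and splits the sample into two nearly independent halves. Neither device is available here. We retain their local linear transformation and replace the circulant approximation by Lemma 2.2, which holds for every $\mu$.

The finite rank comparison behind that lemma appears for powers of $z$ in Simon (2009). Resolvents as test functions on short intervals are borrowed from Breuer and Duits (2016). Our localization is a form of the discretization of preliminary estimators in Le Cam (1986); Butucea, Meister and Rohde (2024) also avoid sample splitting by randomizing an estimator. Section 3.1 follows the multiresolution quantile scheme of Brown, Carter, Low and Zhang (2004). For the uniform design and smaller parameter sets its conclusion is due to Grama and Nussbaum (1998) and Zhou (2004). Weak convergence of $\nu_n/n$ to $\rho$ is known for regular measures (Stahl and Totik (1992), Simon (2009)). The quantitative version needed here is an estimate of Erdős–Turán type (cf. Andrievskii and Blatt (2002)).

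**5.** *Limitations.* Except in Theorem 1.4, the Markov kernels depend on $\mu$. We do not optimize the exponent $c$, and we do not treat the case $\alpha=d/2$.

**Relations between experiments.** For $\mathcal A=(P_g)$ and $\mathcal B=(Q_g)$ put $\delta(\mathcal A,\mathcal B)=\inf_{\mathsf K}\sup_g\|\mathsf KP_g-Q_g\|_{TV}$. Here $\mathsf K$ runs over Markov kernels and total variation is the supremum over events. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

The Hellinger distance, $H^2=\int(\sqrt p-\sqrt q)^2$, dominates total variation, and $H^2$ is subadditive over products. Gaussian shift experiments whose drifts have the same inner products are equivalent. We write $\|A\|$ for the Hilbert–Schmidt norm and $|A|$ for the operator norm. Positive constants $C,c$ may change from line to line.

## 2. The diagonal Gaussian experiment

### 2.1 Local experiments and couplings

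Let $\mathcal D_k$ be the partition of $[0,\pi]$ into $2^k$ equal intervals, and let $I^*$ be the closed $|I|$-neighborhood of $I$. For $S\subset E$ put
$$
V_k(h,S)=\sum_{I\in\mathcal D_k}\operatorname{osc}(h;I^*\cap S)^2 .
$$
All upper bounds in Sections 2 and 3 use only the following property of $\Sigma$: for some $M'$ and $\beta\in(0,1/2]$,
$$
\sup_E|g|\le M',\qquad V_k(g,E)\le M'2^{-2\beta k}\qquad(k\ge0,\ g\in\Sigma). \tag{2.1}
$$
Their constants depend only on $M'$ and $\beta$. Property (2.1) passes from $g$ to $f=e^g$, and it implies $|g(x)-g(x')|\le C|x-x'|^\beta$ on $E$.

A Sobolev ball with $1/2<\alpha<1$ satisfies (2.1) with $\beta=\alpha-1/2$. Indeed, the Sobolev embedding (Di Nezza, Palatucci and Valdinoci (2012), Theorem 8.2), rescaled to an interval $J$, gives
$$
\operatorname{osc}(g;J)^2\le C|J|^{2\alpha-1}\iint_{J^2}\frac{(g(x)-g(x'))^2}{|x-x'|^{1+2\alpha}}\,dx\,dx',
$$
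and the intervals $I^*$ have bounded overlap. Larger $\alpha$ reduce to this case. The ball $C^\alpha(M)$ satisfies (2.1) if $\alpha>d/2$, because for $d<d'<2\alpha$ at most $C2^{kd'}$ of the $I^*$ meet $E$.

Fix a nonempty compact set $S\subset E$ and a number $r\in(0,r_0]$, where $r_0<1/e$ is a small absolute constant. We use three notions.

- A measure $\tau$ on $E$ is *rich* if $\tau(B(x,3r))\ge r^{-4}/2$ for all $x\in S$.
- A set $\Sigma'\subset\Sigma$ is *local* if $\sup_S|g-g_0|\le C_1r^\beta$ for all $g,g_0\in\Sigma'$. The constant $C_1$ is determined in Lemma 2.3.
- A *$D$-coupling* of $\nu$ and $\tau$ is a measure $m$ on $E\times S$ with marginals $\nu$ and $\tau$ such that, for every interval $I\subset[0,\pi]$,
$$
m\{(x,x'):x\in I\cap S,\ |x-x'|>|I|/2\}\le D .
$$

A geometric mean with weights $\beta/2$ and $1-\beta/2$ shows that
$$
\min(2^kr^{2\beta},2^{-2\beta k})\le r^{\beta^2}2^{-\beta k}. \tag{2.2}
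$$

**Lemma 2.1.** *For a $D$-coupling $m$ and bounded $h$,*
$$
\iint(h(x)-h(x'))^2dm\le D\sum_{k\ge0}V_k(h,S)+4\nu(E\setminus S)\sup_Eh^2 .
$$
*If $h=g-g_0$ or $h=e^g-e^{g_0}$, with $g,g_0$ in a local set, the right side is at most $C(Dr^{\beta^2}+\nu(E\setminus S))$.*

**Proof.** Classify the pairs with $x\in S$ and $x'\ne x$ by the $k$ for which $\pi2^{-k-1}<|x-x'|\le\pi2^{-k}$, and by the $I\in\mathcal D_k$ containing $x$. Each class has mass at most $D$, and both coordinates lie in $I^*\cap S$. This gives the first claim. In the local case $V_k(h,S)$ is at most a constant times the left side of (2.2). ∎

### 2.2 A substitute for the Fourier basis

Let $\Gamma(h)$ be the $n\times n$ matrix with entries $\int\cos((s-t)\omega)h\,d\mu$. The matrix $\Gamma(1)$ is positive definite and $-\Gamma(1)\le\Gamma(\cos)\le\Gamma(1)$. So there are a real matrix $U$ and frequencies $\omega_j\in[0,\pi]$ with
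$$
U'\Gamma(1)U=I_n,\qquad U'\Gamma(\cos)U=\operatorname{diag}(\cos\omega_j).
$$
The polynomials $e_j(z)=\sum_tU_{tj}z^{t-1}$ form an orthonormal basis of the range $\mathcal P$ of $P$. In particular $\sum_j|e_j|^2d\mu=d\nu_n$. The data are equivalent to
$$
Y=U'y\sim N(0,T(f)),\qquad T(h)=U'\Gamma(h)U=(\langle he_j,e_k\rangle)_{j,k}.
$$
The eigenvalues of $T(h)$ lie between $\inf_Eh$ and $\sup_Eh$. Moreover $\operatorname{tr}T(h)=\int h\,d\nu_n$ and $\|T(h)\|^2\le\int h^2d\nu_n$.

The next lemma says that the total leakage of the filters $e_j$ into any interval is bounded by an absolute constant.

**Lemma 2.2.** *For all $\mu$ and $n$, and every nondegenerate interval $I\subset[0,\pi]$,*
$$
\sum_{j=1}^n\int_I\mathbf 1\{|\omega-\omega_j|\ge|I|/4\}\,|e_j|^2\,d\mu\le C .
$$

**Proof.** Let the interval $\cos I$ have center $\xi$ and half-length $\eta$. Put $F(x)=\eta/(x-\xi-i\eta)$, so that $|F|\le1$ on the real line. Define $X:\mathcal P\to L_2(\mu)$ by
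$$
Xe_j=(F(\cos\omega)-F(\cos\omega_j))e_j=-\eta^{-1}F(\cos\omega_j)\,F(\cos\omega)\,(\cos\omega-\cos\omega_j)e_j .
$$
As a difference of two contractions, $X$ has norm at most 2. The functions $(\cos\omega-\cos\omega_j)e_j$ are orthogonal to $\mathcal P$ and belong to $\mathcal P+\operatorname{span}(z^{-1},z^n)$. Hence $X$ has rank at most 2, and
$$
\sum_j\int|F(\cos\omega)-F(\cos\omega_j)|^2|e_j|^2d\mu=\|X\|^2\le8 .
$$

Now let $\omega\in I$, and suppose that the interval $J$ between $\omega$ and $\omega_j$ has length at least $|I|/4$. By concavity $\int_J\sin\ge\frac12|J|\max_J\sin$. Also $\max_J\sin\ge|J|/\pi$, so $\max_I\sin\le\max_J\sin+|I|\le C\max_J\sin$. Thus $x=\cos\omega$ and $x'=\cos\omega_j$ satisfy $|x-x'|\ge c\eta$ and $|x-\xi|\le\eta$. Consequently
$$
|F(x)-F(x')|^2=\frac{\eta^2(x-x')^2}{((x-\xi)^2+\eta^2)((x'-\xi)^2+\eta^2)}\ge c .\qquad∎
$$

### 2.3 Globalization

Let $\{s_l\}$ be a maximal subset of $S$ with mutual distances greater than $6r$. It has at most $C/r$ points.

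**Lemma 2.3.** *Let $F$ be the identity or the exponential function. Suppose that in an experiment $\mathcal A$ there are statistics $\hat\theta_l$ with*
$$
\operatorname{Var}_g\hat\theta_l\le Cr^4,\qquad|\mathsf E_g\hat\theta_l-F(g(s_l))|\le Cr^\beta . \tag{2.3}
$$
*If $C_1$ is large enough, then for every experiment $\mathcal B$*
$$
\delta(\mathcal A,\mathcal B)\le Cr^{1/2}+\sup_{\Sigma'\ \mathrm{local}}\delta(\mathcal A|_{\Sigma'},\mathcal B|_{\Sigma'}).
$$

**Proof.** Put $\theta(g)=\mathsf E_g\hat\theta$. Partition the range space of $\hat\theta$ into cubes of side $r^\beta$. Shift the partition along $(1,\dots,1)$ by an independent amount, uniform on $\{jr^\beta/N:0\le j<N\}$.

For each of the countably many cubes $Q$ that can occur, the set $\{g:\theta(g)\in Q\}$ is local, by (2.3) and Hölder continuity. Choose a nearly optimal kernel for each such set. Apply to the data the kernel of the cube containing $\hat\theta$.

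The output can be coupled with that of the kernel of the cube containing $\theta(g)$, so that they agree unless the two cubes differ. This event has probability at most
$$
\sum_l\big(r^{-\beta}\mathsf E_g|\hat\theta_l-\theta_l(g)|+1/N\big)\le Cr^{1-\beta}+C/(rN).
$$
The second kernel is chosen independently of the data, so its error obeys the local bound. Let $N\to\infty$. ∎

**Proposition 2.4.** *Suppose that $\nu_n(B(x,r))\ge r^{-4}$ for all $x\in S$, and that $v:=\nu_n(E\setminus S)\le1$. Let $x_j$ be a point of $S$ nearest to $\omega_j$, and put $\tau^*=\sum_j\delta_{x_j}$. Then $\tau^*$ is rich, $\nu_n$ and $\tau^*$ have a $C$-coupling, and*
$$
\Delta(\mathcal E_n(\mu),\mathcal S(\tau^*))\le C(r^{\beta^2}+v)^{1/2}.
$$

**Proof.** For $x\in S$ we have $|x-x_j|\le2|x-\omega_j|$. So by Lemma 2.2, $m=\sum_j(|e_j|^2\mu)\otimes\delta_{x_j}$ is a $C$-coupling. The same lemma with $I=B(x,r)$ shows that at least $r^{-4}-C$ of the $\omega_j$ lie in $B(x,3r/2)$. Hence $\tau^*$ is rich if $r_0$ is small.

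Put $\Lambda(h)=\operatorname{diag}(h(x_j))$ and $R(h)=T(h)-\Lambda(h)$. Then
$$
\|R(h)\|^2=\sum_j\|P(h-h(x_j))e_j\|_{L_2(\mu)}^2\le\iint(h(x)-h(x'))^2dm .
$$
In particular Lemma 2.1 gives $\|R(f)\|\le C$ for all $f=e^g$, $g\in\Sigma$.

*Local comparison.* We use two facts from GNZ (Lemmas 2.1 and 5.1 of the arXiv version). For covariance matrices $A_1,A_2$ with eigenvalues in a fixed compact subset of $(0,\infty)$, both $H(N(0,A_1),N(0,A_2))$ and $\|A_1^{1/2}-A_2^{1/2}\|$ are at most $C\|A_1-A_2\|$.

Fix $g_0$ in a local set and put $f_0=e^{g_0}$. The invertible matrix $A=\Lambda(f_0)^{1/2}T(f_0)^{-1/2}$ satisfies $|A|+|A^{-1}|\le C$ and $\|A-I_n\|\le C\|R(f_0)\|\le C$. With $h=f-f_0$,
$$
AT(f)A'-\Lambda(f)=AR(h)A'+\big(A\Lambda(h)A'-\Lambda(h)\big).
$$
The norm of the right side is at most $C\|R(h)\|+C\sup_S|h|$. By Lemma 2.1 this is at most $C(r^{\beta^2}+v)^{1/2}$, which bounds both local deficiencies.

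*Preliminary estimators.* In either experiment let $\hat\theta_l$ be the average of $Y_j^2$ over the $N_l\ge r^{-4}/2$ indices with $x_j\in B(s_l,3r)$. Both covariance matrices have bounded operator norm, so the variance is at most $C/N_l$. The mean differs from the corresponding average of $f(x_j)$ by at most $N_l^{-1/2}\|R(f)\|\le Cr^2$. Thus (2.3) holds, and Lemma 2.3 applies in both directions. ∎

## 3. White noise approximation

### 3.1 The scale model on an arbitrary design

Let $L_a=\log(\Gamma_a/a)$, where $\Gamma_a$ is a standard gamma variable with shape $a$. Its density is proportional to $\exp(al-ae^l)$, and
$$
H^2(L_a+t,L_a)\le at^2/4\quad(a>0),\qquad H^2(L_a,N(0,1/a))\le C/a\quad(a\ge1). \tag{3.1}
$$
The first squared distance equals $2(1-\cosh(t/2)^{-a})$. For the second, Stirling's formula bounds the Kullback–Leibler divergence of the normal law from that of $L_a$ by $a(e^{1/(2a)}-1)-\frac12+\frac1{12a}$.

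The next lemma merges two gamma observations into one gamma and one normal observation. It is uniform in the shapes, so it applies to arbitrarily unbalanced designs. The proof is in Section 6.1.

**Lemma 3.1.** *Let $a',a''>0$, $a=a'+a''$ and $\lambda\ge4$. There is a homeomorphism of $\mathbb R^2$ with the following property. For all real $u',u''$, it maps the pair of independent variables $(u'+L_{a'},u''+L_{a''})$ to a pair whose law has squared Hellinger distance at most*
$$
C\big(\lambda^8(u'-u'')^2+e^{-\lambda^2/8}\big)
$$
*from*
$$
\mathcal L\Big(\frac{a'u'+a''u''}a+L_a\Big)\otimes N\Big(u'-u'',\frac1{a'}+\frac1{a''}\Big).
$$
*The constant $C$ is absolute.*

**Proposition 3.2.** *For every rich design $\tau$ in $S$, $\Delta(\mathcal S(\tau),\mathcal G(\tau))\le Cr^{\beta^2/4}$.*

**Proof.** Partition $[0,\pi]$ into intervals according to the nearest point $s_l$. Each interval has $\tau$-mass at least $r^{-4}/2$ and meets $S$ in a set of diameter at most $12r$. Let $\Pi_k$ be the common refinement of this partition and $\mathcal D_k$, with cells of mass zero omitted. For a cell $J$ put $a_J=\tau(J)/2$, and let $g_J$ be the $\tau$-average of $g$ on $J$.

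Let $\mathcal H_k$ consist of the following independent observations:

- $g_J+L_{a_J}$ for each $J\in\Pi_k$;
- one $N(g_{J'}-g_{J''},1/a_{J'}+1/a_{J''})$ variable each time a cell of $\Pi_i$, $i\ge k$, splits into two cells $J',J''$ of $\Pi_{i+1}$.

For large $k$ each cell contains just one distinct design point. Then $\mathcal H_k$ is equivalent to $\mathcal S(\tau)$, by sufficiency of the sums of squares.

In passing from $\Pi_k$ to $\Pi_{k+1}$, at most one cell splits inside each $I\in\mathcal D_k$. By (2.1) and (2.2), the sum of $(g_{J'}-g_{J''})^2$ over these splits is at most $Cr^{\beta^2}2^{-\beta k}$. Apply Lemma 3.1 to each of them with $\lambda_k^2=16(k+\log(1/r))$. This gives
$$
\Delta(\mathcal H_{k+1},\mathcal H_k)^2\le C\big(\lambda_k^8r^{\beta^2}2^{-\beta k}+2^{-k}r^2\big).
$$
The square roots sum over $k$ to at most $Cr^{\beta^2/4}$.

Finally, replace the at most $C/r$ variables $L_{a_J}$ in $\mathcal H_0$ by $N(0,1/a_J)$ variables. By (3.1) this costs $H^2\le Cr^3$. The resulting experiment is $\mathcal G(\tau)$, written in the Haar basis of $L_2(\tau)$ that belongs to the partitions $\Pi_k$. ∎

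### 3.2 Change of intensity

**Proposition 3.3.** *If $\nu$ and $\tau$ are rich and have a $D$-coupling, then*
$$
\Delta(\mathcal G(\nu),\mathcal G(\tau))\le C\big((D+1)r^{\beta^2}+\nu(E\setminus S)\big)^{1/2}.
$$
*If $S=E$, any two measures of equal mass have such a coupling with $D=4\operatorname{disc}(\nu,\tau)$.*

**Proof.** The two experiments are equivalent to white noise on $(E\times S,m)$ with drifts $g(x)$ and $g(x')$ respectively. On a local set containing $g_0$, add or subtract the known drift $g_0(x')-g_0(x)$. The remaining difference is $h(x)-h(x')$ with $h=g-g_0$, and Lemma 2.1 bounds its $L_2(m)$-norm. The statistics $Z(B(s_l,3r))$, divided by the masses of these intervals, satisfy (2.3). So Lemma 2.3 gives the first claim.

For the second claim use the quantile coupling. For each $t$, the pairs with $\min(x,x')\le t<\max(x,x')$ have mass $|\nu[0,t]-\tau[0,t]|$. A pair with $x\in I$ and $|x-x'|>|I|/2$ has this property for one of the four points $t=\inf I+j|I|/2$, $j=-1,0,1,2$. ∎

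Under the assumptions of Proposition 2.4, the last three propositions combine to give
$$
\Delta(\mathcal E_n(\mu),\mathcal G(\nu_n))\le C\big(r^{\beta^2/4}+\nu_n(E\setminus S)^{1/2}\big). \tag{3.2}
$$

### 3.3 Proofs of Theorems 1.2 and 1.1

**Proof of Theorem 1.2.** (i) Apply (3.2) to the compact set $S=\{x\in E:\nu_n(B(x,r))\ge r^{-4}\}$. If $r>r_0$ or $\nu_n(E\setminus S)\ge1$, then (3.2) holds trivially with a larger constant. Take the infimum over $r$.

(ii) Put $r=\min(\varepsilon,1)/2$. The set of $x$ with $\nu_n(B(x,r))<r^{-4}$ has mass greater than $r$. Cover $[0,\pi]$ by at most $7/r$ fixed intervals of length at most $r/2$. One of them, $I$, carries mass at least $r^2/7$ from this set. The $r/2$-neighborhood of $I$ then has mass less than $r^{-4}$.

Take a smooth even $\phi$ with $0\le\phi\le1$ that equals 1 on $I$ and vanishes outside this neighborhood. Then $g=t\phi\in\Sigma$ for some $t=t(\varepsilon,\alpha,M)\in(0,1]$. We have $T(e^g)\ge I_n$ and $\log\det T(e^g)\le\int(e^g-1)d\nu_n\le2r^{-4}$. Hence the laws of the sample satisfy
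$$
P_g\ge\gamma P_0,\qquad\gamma=\exp(-r^{-4}).
$$
Every Markov kernel preserves this inequality.

In $\mathcal G(\nu_n)$ there is a statistic with law $N(0,1)$ under $0$ and $N(s,1)$ under $g$, where $s\ge s_0:=tr/\sqrt{14}$. Consider the event that it is less than $-u$. This gives
$$
2\,\delta(\mathcal E_n(\mu),\mathcal G(\nu_n))\ge\gamma\Phi(-u)-\Phi(-u-s_0).
$$
The right side is positive for some $u$ depending only on $\gamma$ and $s_0$. ∎

**Proof of Theorem 1.1.** For a Borel set $A$ we have $\nu_n(A)=\operatorname{tr}(\mathbf 1_AP\mathbf 1_A)$. Multiplication by $z$ is unitary and commutes with $\mathbf 1_A$. So $P$ may be replaced here by the projection onto the span of any $n$ consecutive powers of $z$, and these projections can be chosen to increase to the identity. Therefore $\nu_n(A)$ increases to the rank of multiplication by $\mathbf 1_A$.

Suppose $E$ has no isolated point. Then this rank is infinite for each $A=B(x,r/2)$ with $x\in E$. By compactness, $\inf_{x\in E}\nu_n(B(x,r))\to\infty$ for each $r$. Apply (3.2) and Propositions 3.2 and 3.3 with $S=E$. Let first $n\to\infty$ and then $r\to0$.

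If $x\in E$ is isolated, then $0<\nu_1\{x\}\le\nu_n\{x\}\le2$. Hence $\inf_n\iota_n(\mu)>0$, and Theorem 1.2 (ii) applies. ∎

## 4. The equilibrium measure

Up to the end of the proof of Theorem 1.3 we assume (G) and (D) and normalize $\mu$ to mass 1. Constants may now depend on those in the two conditions. Put $G_x(r)=G((1+r)e^{ix})$. The following facts are proved in Section 6.2.

**Lemma 4.1.** *For $x\in E$, small $r$ and $0<s\le r$:*

*(a) $r/2\le G_x(r)\le Cr^\kappa$ and $G_x(s)\ge(s/r)G_x(r)$. Moreover $G(z)\le CG_x(r)$ for $|z-e^{ix}|\le4r$.*

*(b) $cG_x(r)/\log(1/r)\le\rho(B(x,r))\le Cr^\kappa$.*

*(c) Every polynomial $p$ of degree at most $n$ satisfies $|p(z)|\le M_ne^{nG(z)}\|p\|_{L_2(\mu)}$ on $\mathbb C$, where $M_n^2=8/\inf_{x\in E}\mu(B(x,cn^{-1/\kappa}))$.*

By (D), $\ell_n:=\log n+\log M_n=n^{o(1)}$.

### 4.1 Discrepancy of the Christoffel–Darboux measure

**Proposition 4.2.** *For $n\ge2$, $\operatorname{disc}(\nu_n,n\rho)\le C\ell_n\log n$.*

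**Proof.** We work on the circle and put $\eta=n^{-2/\kappa}$.

*Step 1: the size of $\varphi_n$.* Let $q$ be the monic polynomial of degree $n-1$ whose zeros are equally spaced quantiles of $\rho$. The distribution functions of its zero counting measure and of $(n-1)\rho$ differ by at most 1. For $|z|=1+\eta$, the function $\omega\mapsto\log|z-e^{i\omega}|$ has total variation $O(\log n)$. Integration by parts gives
$$
\log|q(z)|=(n-1)(G(z)+\log\operatorname{cap}K)+O(\log n).
$$
For $w\in K$ we have $|q(w)|\le|q((1+\eta)w)|$. So (G) yields $\|q\|_{L_2(\mu)}\le n^C(\operatorname{cap}K)^{n-1}$.

The Christoffel–Darboux formula (Simon (2005), Section 2.2) implies $|\varphi_n(z)|^2\ge(|z|^2-1)\sum_{k<n}|\varphi_k(z)|^2$. The last sum is at least $|q(z)|^2/\|q\|^2_{L_2(\mu)}$. Together with Lemma 4.1 (c), this shows that
$$
\big|\log|\varphi_n(z)|-nG(z)\big|\le C\ell_n\qquad(|z|=1+\eta).
$$
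The function $\log|\varphi_n|-nG$ is harmonic for $|z|>1$, including infinity. So the bound holds for all $|z|\ge1+\eta$. The gradient estimate for harmonic functions now gives
$$
\Big|\frac{\varphi_n'(z)}{\varphi_n(z)}-n\int\frac{d\rho(w)}{z-w}\Big|\le\frac{C\ell_n}{|z|-1}\qquad(|z|\ge R:=1+2\eta). \tag{4.1}
$$

*Step 2: passage to $\nu_n$.* Let $A$ be the compression to $\mathcal P$ of multiplication by $w$. It is a contraction whose characteristic polynomial is proportional to $\varphi_n$ (Simon (2009), Proposition 2.2). On $\mathcal P$ we have
$$
P(z-w)^{-1}-(z-A)^{-1}=P(z-w)^{-1}(w-A)(z-A)^{-1}.
$$
The right side has rank at most one, and the left side has norm at most $2/(|z|-1)$. Take traces and use (4.1). For the signed measure $\sigma=\nu_n-n\rho$ we obtain
$$
|F(z)|\le\frac{C\ell_n}{|z|-1}\quad(|z|\ge R),\qquad F(z):=\int\frac{d\sigma(w)}{z-w}.
$$

*Step 3: inversion.* The integral of $F\,dz$ along any arc of $|z|=R$ is $O(\ell_n\log n)$. To see this, deform the arc into two radial segments and an arc of $|z|=2$. Since $\sigma$ has total mass zero, for $z=Re^{i\omega}$ we have
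$$
\operatorname{Im}(F\,dz)=\frac12\int\frac{R^2-1}{|z-w|^2}\,d\sigma(w)\,d\omega .
$$
So the convolution of $\sigma$ with this Poisson kernel gives mass $O(\ell_n\log n)$ to every arc.

The normalized kernel has mass $O(\sqrt\eta)=O(1/n)$ at distances greater than $\sqrt\eta$. Hence $\nu_n(I)\le n\rho(I^+)+C\ell_n\log n$ for every arc $I$, where $I^+$ is its $2\sqrt\eta$-neighborhood. By Lemma 4.1 (b), $n\rho(I^+\setminus I)\le C$. The complementary arc gives the reverse inequality. ∎

**Proof of Theorem 1.3 (i).** Take $S=E$ and $r=n^{-1/7}$. For large $n$, Lemma 4.1 gives $n\rho(B(x,r))\ge nr^2=r^{-5}$ on $E$. By Proposition 4.2, $\nu_n(B(x,r))\ge r^{-4}$ on $E$, and the measures $\nu_n$, $n\rho$ and $\tau_n$ are rich. Now use (3.2), Proposition 3.3 with $D=n^{o(1)}$, and Proposition 3.2. ∎

### 4.2 Negative results

**Proof of Theorem 1.3 (ii).** We construct a perturbation that is invisible in the sample but is detected in white noise. Choose $\theta\in(0,1)$ with $1-\theta<d-2\alpha$.

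Along some sequence $s\to0$, the set $E$ contains $s$-separated subsets with $s^{-d+o(1)}$ points. Put $r=s^\theta$. By Lemma 4.1 (a), the values $G_x(r)$ fall into $O(\log(1/s))$ dyadic ranges. So there are an integer $n$ and an $s$-separated set $X\subset E$, with $N=s^{-d+o(1)}$ points, such that
$$
1/n\le G_x(r)<2/n\quad(x\in X),\qquad cr^{-\kappa}\le n\le4/r .
$$
Divide $X$ into at most $s^{-\theta d+o(1)}$ groups, each within distance $r/2$ of one of its members, called its center.

Let $p\in\mathcal P$ have unit norm and let $x$ be a center. By Lemma 4.1 (a) and (c), $|p|\le CM_n$ on the disc $|z-e^{ix}|\le4r$. Let $p_J$ be the Taylor polynomial of $p$ at $e^{ix}$ of degree $J=\lceil C'\ell_n\rceil$. If $C'$ is large, Cauchy's estimates give
$$
\big||p|^2-|p_J|^2\big|\le CM_n^24^{-J}\le1/n\qquad\text{on }B(x,r). \tag{4.2}
$$
On the circle, $|p_J|^2$ is a real trigonometric polynomial of degree at most $J$.

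The functions $\phi_x(\omega)=(1-2|\omega-x|/s)_+$, $x\in X$, do not overlap. For each group, require that $\sum c_x\phi_x$, summed over the group, be orthogonal in $L_2([0,\pi],\mu)$ to all real trigonometric polynomials of degree at most $J$. For small $s$ this makes at most $(2J+1)s^{-\theta d+o(1)}\le N/2$ linear conditions in total. An extreme point of the set of solutions in $[-1,1]^X$ therefore has at least $N/2$ coordinates equal to $\pm1$. With these coefficients put
$$
h=c_0s^\alpha\sum_{x\in X}c_x\phi_x,\qquad g=\log(1+h).
$$
For a small constant $c_0$ we have $g\in C^\alpha(M)$.

By (4.2) and orthogonality, $|T(h)|\le1/n$. So $\|T(e^g)-I_n\|\le n^{-1/2}$, and the total variation distance between the sample laws under $g$ and $0$ tends to zero. On the other hand, Lemma 4.1 gives $n\rho(B(x,s/4))\ge c(s/r)/\log(1/s)$ for $x\in X$. Therefore
$$
n\int g^2d\rho\ge cNs^{2\alpha}\frac{s/r}{\log(1/s)}=s^{2\alpha-d+1-\theta+o(1)}\to\infty .
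$$
The distance between the two white noise laws thus tends to 1. The claim follows from the triangle inequality. ∎

The next example shows that the decay in (D) cannot be relaxed to a fixed exponent $\varepsilon$. Its log-density is integrable, so the sequence is purely nondeterministic.

**Proposition 4.3.** *Let $d\mu=\exp(-\omega^{-a})d\omega$ on $[0,\pi]$ with $0<a<1$. Let $\Sigma=W^\alpha(M)$ with $1/2<\alpha<(1+a)/2$. Then $\liminf_n\delta(\mathcal E_n(\mu),\mathcal G(n\,d\omega/\pi))\ge1/2$.*

**Proof.** Put $r=n^{-b}$ with $1/(1+a)<b<1/(2\alpha)$. If $p\in\mathcal P$ has unit norm, Markov's inequality gives $|p|^2\le2r^{-1}\exp((2r)^{-a})$ outside a subset of the circle of length $5r$.

By the Remez inequality, a real trigonometric polynomial of degree $n$ that is bounded by 1 outside a set of length $s\le\pi/2$ is bounded by $e^{4ns}$ everywhere (Borwein and Erdélyi (1995), Theorem 5.1.2). Since $\sum_{k<n}|\varphi_k|^2$ is the pointwise supremum of $|p|^2$ over such $p$,
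$$
\nu_n[0,r]\le2\exp\big(20nr+(2r)^{-a}-r^{-a}\big)\to0 .
$$
Let $\phi\ne0$ be smooth, even and supported in $[-1,1]$. For small $c$, the function $g=cr^{\alpha-1/2}\phi(\cdot/r)$ lies in $\Sigma$. Then $\|T(e^g)-I_n\|^2\le C\nu_n[0,r]\to0$, while $n\int g^2d\omega\ge cnr^{2\alpha}\to\infty$. ∎

## 5. Unknown band edge

This section proves Theorem 1.4.

### 5.1 Preliminary estimator

Let $\Omega'$ range over a compact subinterval of $(0,\pi)$ containing all possible $\Omega$ in its interior. Define $\theta$, real or imaginary, by $\sin(\omega/2)=\sin(\Omega'/2)\cos\theta$. With $k=\lfloor(n-1)/4\rfloor$ put
$$
p(\omega)=n\Big(\frac{\sin((2k+1)\theta)}{(2k+1)\sin\theta}\Big)^2 .
$$
Since $\cos2\theta$ is affine in $\cos\omega$, this is a cosine polynomial of degree $2k$. It defines a filter of length at most $n$, whose output $F_{\Omega'}$ has law $N(0,\int_0^\Omega p^2e^gd\omega)$.

For $\omega\ge\Omega'$ we have $p\ge n$. For $\omega<\Omega'$ we have $\sin^2\theta\ge c(\Omega'-\omega)$, so $p\le C/(n(\Omega'-\omega))$. Put $u=n^2|\Omega'-\Omega|$. The variance of $F_{\Omega'}$ is then at least $cu$ if $\Omega'<\Omega$, and at most $C/u$ if $\Omega'>\Omega$.

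Let $\hat\Omega$ be the largest $\Omega'\in n^{-2}\mathbb Z$ with $|F_{\Omega'}|>1$, or zero if there is none. For fixed $u\ge2$ and large $n$,
$$
\Pr(n^2|\hat\Omega-\Omega|>u)\le Cu^{-1/2}+2\sum_{j\ge u-1}e^{-cj}.
$$
This proves the rate $n^{-2}$.

Now localize $\Omega$ as in the proof of Lemma 2.3, with randomly shifted intervals of length $b/n^2$. The error is at most $\sup\mathsf E\min(1,n^2|\hat\Omega-\Omega|/b)$. It tends to zero when $n\to\infty$ and then $b\to\infty$. It therefore suffices to treat $\Omega\in[\Omega_0,\Omega_0+b/n^2]$ with $b$ fixed and $\Omega_0$ known, uniformly in $\Omega_0$. Constants may now depend on $b$.

### 5.2 Removing the edge

Let $\mu$ be Lebesgue measure on $S=E=[0,\Omega_0]$, and let $r=n^{-1/7}$. Conditions (G), with $\kappa=1/2$, and (D) hold uniformly in $\Omega_0$, and $M_n\le Cn$. The vector $Y$ of Section 2.2 has covariance $T(f)+\Xi$, where
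$$
0\le\Xi\le C\bar\Xi,\qquad\bar\Xi_{jk}=\int_{\Omega_0}^{\Omega_0+b/n^2}\operatorname{Re}(e_j\bar e_k)\,d\omega .
$$
The matrix $\bar\Xi$ is known, and $\operatorname{tr}\bar\Xi\le C$ by Lemma 4.1 (c). Hence the statistics $\hat\theta_l$ of Proposition 2.4 still satisfy (2.3). By Lemma 2.3, whose proof is unaffected by the extra parameter, we may restrict $g$ to a local set with a known element $g_0$.

Split $Y$ into its component $Y^{(1)}$ along the $J$ leading eigenvectors of $\bar\Xi$ and the remainder $Y^{(2)}$. The block of $\Xi$ belonging to $Y^{(2)}$ has trace at most $C$ and operator norm at most $C/J$. So dropping $\Xi$ changes the law of $Y^{(2)}$ by $H^2\le C/J$.

Discard $Y^{(1)}$, and redraw it from its conditional law given $Y^{(2)}$ under $N(0,T(f_0))$. For a precision matrix $\Pi$, this conditional law is $N(-\Pi_{11}^{-1}\Pi_{12}Y^{(2)},\Pi_{11}^{-1})$. When $f_0$ is replaced by $f$, the matrices $\Pi_{11}^{-1}\Pi_{12}$ and $\Pi_{11}^{-1}$ change by matrices of rank at most $J$ and operator norm at most $Cr^\beta$. The expected Kullback–Leibler divergence between the two conditional laws is thus at most $CJr^{2\beta}$.

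With $J=\lceil r^{-\beta}\rceil$ we have produced $N(0,T(f))$ with vanishing error. Theorem 1.3 carries this law to (1.2) with $\Omega_0$ in place of $\Omega$.

Finally, $\sup_t|q_\Omega-q_{\Omega_0}|\le\pi2^{-k}$ for some $k$ with $2^k\asymp n^2$. By Lemma 4.1 (b),
$$
n\int_0^1\big(g(q_\Omega)-g(q_{\Omega_0})\big)^2dt\le n\max_{I\in\mathcal D_k}\rho(I)\,V_k(g,[0,\pi])\le C2^{-2\beta k}\to0 .\qquad∎
$$

## 6. Appendix: proofs of the auxiliary lemmas

### 6.1 Proof of Lemma 3.1

Put $p=a'/a$, $q=a''/a$, $b=apq$, $t=u'-u''$ and $s=b^{1/2}t$, so that $1/b=1/a'+1/a''$. The function $\psi(w)=\log(pe^{qw}+qe^{-pw})$ satisfies
$$
\psi(0)=\psi'(0)=0,\qquad\psi''(0)=pq,\qquad|\psi'''|\le\psi''\le1/4 .
$$
Let $W=L_{a'}-L_{a''}$ and $L=pL_{a'}+qL_{a''}+\psi(W)$. The joint density of $(L,W)$ is proportional to $\exp(al-ae^l)\exp(-a\psi(w))$. So $L$ has the law of $L_a$ and is independent of $W$.

Put $\psi_*=\min(\psi,\lambda^2/a)$. With an increasing bijection $\zeta$ to be chosen, the map is
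$$
(l',l'')\mapsto\big(pl'+ql''+\psi_*(l'-l''),\ b^{-1/2}\zeta(b^{1/2}(l'-l''))\big).
$$

*First coordinate.* It equals $pu'+qu''+L+\psi_*(W+t)-\psi(W)$, while the second coordinate is a function of $W$. From $\psi\ge0$ and $\psi''\le1/4$ we get $\psi'^2\le\psi/2$. So $\psi_*$ has Lipschitz constant at most $\lambda(2a)^{-1/2}$.

Condition on $W$ and use (3.1). Deleting the term $\psi_*(W+t)-\psi(W)$ changes the joint law by
$$
H^2\le\lambda^2t^2/8+2\Pr(a\psi(W)>\lambda^2).
$$
By convexity $\psi(w)/2\ge\psi(w/2)$, which gives $\mathsf Ee^{a\psi(W)/2}\le2$. The probability is therefore at most $2e^{-\lambda^2/2}$.

*Second coordinate.* Let $X=b^{1/2}W$, with density $p_X$ and distribution function $F$. It remains to choose $\zeta$ so that
$$
H^2(\zeta(X+s),N(s,1))\le C(\lambda^8t^2+e^{-\lambda^2/8}). \tag{6.1}
$$
Put $\zeta_0=\Phi^{-1}\circ F$, and let $C_0$ be a large absolute constant.

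Suppose first that $b\le C_0\lambda^8$, and take $\zeta=\zeta_0$. Shifting $L_{a'}$ by $qt$ and $L_{a''}$ by $-pt$ shows, by (3.1), that $H^2(X+s,X)\le bt^2/4$. Also $H^2(N(s,1),N(0,1))\le bt^2/4$. Since $\zeta_0(X)$ is standard normal, (6.1) follows.

Now let $b>C_0\lambda^8$. We have $p_X\propto e^{-\Psi}$ with $\Psi(x)=a\psi(b^{-1/2}x)$, and $|\log\Psi''(x)|\le b^{-1/2}|x|$. Hence
$$
|\Psi'(x)-x|\le b^{-1/2}x^2,\qquad|\Psi(x)-x^2/2|\le b^{-1/2}|x|^3\qquad(|x|\le b^{1/2}). \tag{6.2}
$$
By convexity, the integrals of $e^{-\Psi}$ and $e^{-x^2/2}$ over $|x|>b^{1/6}$ are at most $C\exp(-b^{1/3}/2)\le Cb^{-1/2}e^{-3\lambda^2}$. Using (6.2) on the remaining range, we obtain
$$
\int_x^\infty e^{-\Psi}=\big(1+O(\lambda^3b^{-1/2})\big)\int_x^\infty e^{-u^2/2}du\qquad(0\le x\le2\lambda),
$$
and likewise for the left tail. The case $x=0$ controls the normalizing constant.

The normal hazard rate is bounded below on $[-1,\infty)$, and $\zeta_0'=p_X/\Phi'(\zeta_0)$. It follows that
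$$
|\zeta_0(x)-x|\le C\lambda^3b^{-1/2},\qquad|\zeta_0'(x)-1|\le C\lambda^4b^{-1/2}\qquad(|x|\le2\lambda).
$$
Let $\chi$ be a fixed smooth function that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\zeta(x)=x+\chi(x/\lambda)(\zeta_0(x)-x)$. Then everywhere
$$
|\zeta(x)-x|+|\zeta'(x)-1|\le\eta:=C\lambda^4b^{-1/2}\le1/2 .
$$
The left side of (6.1) is the squared Hellinger distance between $p_X(x-s)$ and $q_s(x)=\Phi'(\zeta(x)-s)\zeta'(x)$.

If $|s|\ge1$, compare both densities with $\Phi'(x-s)$. For the first, (3.1) applied to $L_{a'}$ and $L_{a''}$ gives $H^2\le C/b$. For the second, $|\log(q_s(x)/\Phi'(x-s))|\le C\eta(1+|x-s|)$, so $H^2\le C\eta^2$. Both bounds are at most $C\lambda^8/b\le C\lambda^8t^2$.

If $|s|<1$, both densities have mass at most $Ce^{-\lambda^2/8}$ outside $[-\lambda,\lambda]$. Inside this interval $q_s(x)=p_X(x)\exp(s\zeta_0(x)-s^2/2)$. Therefore
$$
\log\frac{p_X(x-s)}{q_s(x)}=\int_{x-s}^x(\Psi'(u)-u)\,du+s(x-\zeta_0(x))=O(\lambda^3|t|).
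$$
Since $\lambda^3|t|\le1$, this interval contributes at most $C\lambda^6t^2$. This proves (6.1). ∎

### 6.2 Proof of Lemma 4.1

The potential theory used here can be found in Ransford (1995).

(a) Since $\rho$ lies on the circle, $G(te^{i\omega})$ increases in $t\ge1$, and $G(z)=G(1/\bar z)+\log|z|$ for $|z|\ge1$. Thus $G_x(r)\ge\log(1+r)\ge r/2$. The upper bound is (G).

Harnack's inequality in the half-plane $\operatorname{Re}(ze^{-ix})>1$ gives $G_x(s)\ge(s/r)G_x(r)$. If $|z-e^{ix}|\le4r$, reflection and monotonicity give $G(z)\le G((1+8r)z/|z|)$. By Harnack's inequality in $|z|>1$, this is at most $CG_x(r)$.

(b) Let $N(r)$ be the mean of $G$ over the circle $|z-e^{ix}|=r$, and let $m(t)=\rho\{w:|w-e^{ix}|\le t\}$. Since $G(e^{ix})=0$, Jensen's formula gives
$$
N(r)=\int_0^rm(t)\,\frac{dt}t .
$$
Hence $m(r)\le N(er)\le Cr^\kappa$. Harnack's inequality near $(1+r)e^{ix}$ gives $N(r)\ge cG_x(r)\ge cr/2$. For small $r$ we thus have $N(r^{2/\kappa})\le Cr^2\le N(r)/2$. It follows that $N(r)/2\le(2/\kappa)\,m(r)\log(1/r)$. Finally, use $m(r/2)\le\rho(B(x,r))\le2m(r)$ and $G_x(r/2)\ge G_x(r)/2$.

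(c) Let $A=\max_K|p|$. The Bernstein–Walsh inequality states that $|p(z)|\le Ae^{nG(z)}$. By (G), $|p|\le CA$ within distance $n^{-1/\kappa}$ of $K$. Cauchy's estimate then gives $|p|\ge A/2$ within distance $cn^{-1/\kappa}$ of a point where the maximum is attained. Integrating over this arc gives $A\le M_n\|p\|_{L_2(\mu)}$. ∎
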